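\documentclass[a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\GJ}{\mathcal{GJ}}
\newcommand{\PT}{\mathcal{PT}}
\newcommand{\PTC}{\mathcal{PTC}}
\newcommand{\PTCR}{\mathcal{PTCR}}
\newcommand{\RPT}{\mathcal{RPT}}
\newcommand{\TD}{\mathcal{TD}}
\newcommand{\OTD}{\mathcal{OTD}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\var}{\mathit{var}}
\newcommand{\con}{\mathit{con}}
\newcommand{\inst}{\mathit{inst}}
\newcommand{\sto}{\mathit{sto}}
\newcommand{\ria}{\mathit{ria}}
\newcommand{\ra}{\overline{\mathit{ra}}}
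\newcommand{\desc}{\mathit{desc}}
\newcommand{\descc}{\overline{\mathit{desc}}}
\newcommand{\out}{\mathit{out}}
\newcommand{\outt}{\overline{\mathit{out}}}

\title{A Short Proof of the Space-Time Hierarchy\\ of Sum-Product Query Plans}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deeds, Merkl, Pichler and Suciu ranked classes of plans for sum-product queries
by their space and time exponents, and found recursive pseudo-trees to be the
strongest. Their proof needs a long analysis of nested caches and three computer
searches. We give a short proof that needs neither. We show that recursive
pseudo-trees, with the conventions on input variables that we spell out, achieve
the same exponents as tree decompositions whose bags are ordered. Such a
decomposition is evaluated by one sorted pass per bag, and a tree decomposition
of such decompositions is another one. A single lemma on two overlapping cliques
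replaces all three searches. As in the original, the bounds are in data
complexity, ignore logarithmic factors in time, and allow the input to be sorted
in place.
\end{abstract}

\section{Introduction}

Fast algorithms for sum-product queries store intermediate results, and these can
be far larger than both the input and the output. Deeds, Merkl, Pichler and
Suciu~\cite{DMPS} asked how much of this storage can be avoided. They give each
query plan $\Pi$ a \emph{space exponent} $s(\Pi)$ and a \emph{time exponent}
$t(\Pi)$, and compare classes of plans as follows.

\begin{definition}[\cite{DMPS}]
A plan $\Pi_1$ \emph{dominates} a plan $\Pi_2$ for the same query if
$s(\Pi_1)\le s(\Pi_2)$ and $t(\Pi_1)\le t(\Pi_2)$. For classes of plans,
$\calC_1\preceq\calC_2$ means that, on every query, each plan in $\calC_2$ is
dominated by one in $\calC_1$. We write $\calC_1\equiv\calC_2$ if the converse
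also holds, and $\calC_1\prec\calC_2$ if it does not.
\end{definition}

The classes come from two traditions. Database theory supplies Generic Join
($\GJ$), a single nest of loops~\cite{NRR,Veld}, and tree decompositions whose
bags are solved by plans from a class $\calC$ ($\TD^\calC$); see
e.g.~\cite{FAQ}. Constraint solving supplies pseudo-trees ($\PT$), in which loops
may branch~\cite{FQ}, and their versions with caches ($\PTC$) and with caches
that are reset ($\PTCR$)~\cite{Dechter}. Recursive pseudo-trees ($\RPT$), in
which one plan fills the cache of another, were introduced in~\cite{DMPS}. The
invited paper~\cite{ICDT} discusses both traditions. The main result
of~\cite{DMPS} is the following. In the numbering of the arXiv version, part~(a)
is Theorem~7.3, part~(b) is Theorems~7.5 and~7.6, and part~(c) is the rest of
Figure~1.

\begin{theorem}[\cite{DMPS}]\label{thm:main}
With the definitions and the cost model of Sec.~\ref{sec:prelim}:
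\begin{enumerate}
\item[(a)] Every sum-product query with a plan $\Pi\in\RPT$ can be evaluated on
databases of size $N$ in space $O(N^{s(\Pi)})$ and time $\tilde O(N^{t(\Pi)})$.
\item[(b)] $\RPT\equiv\TD^{\RPT}$ and $\RPT\prec\TD^{\PTCR}$.
\item[(c)] The other classes are ordered as follows, where the two rows inside a
pair of braces are incomparable:
\[
\TD^{\PTCR}\prec
\left\{\begin{matrix}\PTCR\\ \TD^{\PT}\equiv\TD^{\PTC}\end{matrix}\right\}
\prec\PTC\prec
\left\{\begin{matrix}\PT\\ \TD^{\GJ}\end{matrix}\right\}
\prec\GJ .
\]
\end{enumerate}
All separations are witnessed by scalar queries with binary atoms.
\end{theorem}

The only earlier proof we know is that of~\cite{DMPS}. There, part~(a) rests on
eleven lemmas, most of which follow the arguments and the cache contents of
mutually recursive procedures. The strictness in~(b), and both directions of the
incomparability of $\PTCR$ and $\TD^{\PT}$, are checked by enumerating plans on a
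computer.

\paragraph{Our Contributions}
Our proof has two ingredients. The first is a normal form without caches, resets
or nested plans (Sec.~\ref{sec:otd}). Order each bag of a tree decomposition, and
charge space only for those variables shared by adjacent bags that lie outside
their common prefix. We show that these plans are equivalent to $\RPT$. Closure
under tree decompositions then amounts to joining trees by edges, and part~(a) is
proved by counting one pass per bag (Sec.~\ref{sec:eval}). The second ingredient
is a lemma that restricts how a pseudo-tree can order two overlapping cliques
(Sec.~\ref{sec:sep}). It settles each of the three computer searches in a few
lines, on the same queries. Sec.~\ref{sec:rest} adds the remaining dominations
in~(c), for which we keep the constructions of~\cite{DMPS}. The only outside
result we use is the AGM bound. One statement, $\RPT\preceq\TD^{\RPT}$, is proved
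only for our reading of a clause in the definition of $\RPT$; see
Remark~\ref{rem:conv}.

Saving memory by sharing outer loops is an old idea. It is known as loop fusion
for dense~\cite{Lam} and sparse~\cite{KS,CoNST} tensor contractions. Aberger et
al.~\cite{ATOR} pipeline two bags when their whole intersection is a common
prefix. What we add is that this idea has exactly the power of $\RPT$.
From~\cite{DMPS} we borrow the observation that requests to a cache arrive in
lexicographic order, and the device of attaching a path only in order to replace
it. Our analysis of Generic Join is Veldhuizen's renumbering
argument~\cite{Veld}.

\section{Preliminaries}\label{sec:prelim}

Fix a commutative semi-ring $(\mathbb K,\oplus,\otimes,\mathbf 0,\mathbf 1)$. A
relation $R_i(\bm X_i)$ maps tuples over the variables $\bm X_i$ to $\mathbb K$
and has finite support. We write $\bm y[\bm Z]$ for the projection of a tuple
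$\bm y$ onto those of its variables that lie in $\bm Z$. A \emph{sum-product
query} $Q(\bm X)\leftarrow\bigotimes_i R_i(\bm X_i)$ has variables
$\var(Q)=\bigcup_i\bm X_i\neq\emptyset$ and \emph{head} $\bm X\subseteq\var(Q)$.
Its answer is
\[
\bm x\ \mapsto\ \bigoplus_{\bm u\text{ over }\var(Q):\ \bm u[\bm X]=\bm x}\
\bigotimes_i R_i(\bm u[\bm X_i]).
\]
The query is \emph{scalar} if $\bm X=\emptyset$. We call the sets $\bm X_i$
\emph{atoms}, and two variables \emph{adjacent} if they share an atom. The
\emph{restriction} of $Q$ to $\bm Y$ has the atoms $\bm X_i\cap\bm Y$.

Let $\rho^*(\bm Y)$ be the least total weight of a nonnegative weighting of the
atoms that gives each variable of $\bm Y$ weight at least $1$. This function is
monotone, is $0$ on the empty set, and is at least $1$ elsewhere. The \emph{AGM
bound}~\cite{AGM} says that a join of relations over the sets $\bm X_i\cap\bm Y$,
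each with at most $N$ tuples, has at most $N^{\rho^*(\bm Y)}$ tuples.

Each plan below \emph{charges} some sets of variables for space and some for
time. Its exponents $(s,t)$ are the largest values of $\rho^*$ on these two
families. As in~\cite{DMPS}, sub-queries use the function $\rho^*$ of the
original query. We prove every domination by including each newly charged set in
a previously charged one, so it holds for sub-queries too.

\paragraph{Tree decompositions.}
A \emph{tree decomposition} of $Q$ is a rooted tree with bags
$\chi(v)\subseteq\var(Q)$ such that every atom lies in a bag, the bags containing
any one variable are connected, and the root bag contains $\bm X$. Put
$\bm Z^v=\bm X$ at the root. For a child $w$ of $v$, put
$\bm Z^w=\chi(w)\cap\chi(v)$, and let $\bm H^w$ be the set of variables that
occur in the subtree at $w$ but not in $\chi(v)$. These occur nowhere outside
that subtree. Hence siblings have disjoint sets $\bm H^w$, and
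\begin{equation}\label{eq:sep}
\text{an atom that meets $\bm H^w$ lies in a bag of the subtree at $w$, and so in
$\bm H^w\cup\bm Z^w$.}
\end{equation}
The \emph{bag query} $Q^v$ is the restriction of $Q$ to $\chi(v)$, with head
$\bm Z^v$ and with an extra atom $\bm Z^w$ for each child $w$. A plan in
$\TD^\calC$ is a tree decomposition with nonempty bags, together with a plan in
$\calC$ for each $Q^v$. It charges whatever these plans charge.

\paragraph{Pseudo-trees.}
A \emph{pseudo-tree} of $Q$ is a rooted tree on $\var(Q)$ in which every atom
lies on a branch. Proper ancestors of $A$ are \emph{above} it. Its proper
descendants are \emph{below} it and form the set $\desc(A)$. Put
$\descc(A)=\desc(A)\cup\{A\}$, $\out(A)=\desc(A)\cap\bm X$ and
$\outt(A)=\descc(A)\cap\bm X$. The \emph{context} $\con(A)$ consists of the
variables above $A$ that are adjacent to a variable of $\descc(A)$. If $B$ is the
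parent of $A$, then $\con(A)\subseteq\con(B)\cup\{B\}$.

\begin{definition}[\cite{DMPS}]
A plan in $\PTC$ is a pseudo-tree with a set of \emph{cached} nodes that includes
the root. Each cached node $A$ is charged $\con(A)\cup\outt(A)$ for space. Each
node $A$ is charged $\con(B)\cup[B,A]\cup\out(A)$ for time, where $B$ is the
lowest cached node at or above $A$, and $[B,A]$ is the path from $B$ to $A$. The
plan is in $\PT$ if only the root is cached, and in $\GJ$ if moreover the tree is
a path.
\end{definition}

In the next definition all lists are in top-down order, and a dot denotes
concatenation.

\begin{definition}[\cite{DMPS}]\label{def:rpt}
Let $\bm I$ be a list of non-head variables of $Q$, the \emph{inputs}. A
\emph{recursive pseudo-tree} (RPT) of $(Q,\bm I)$ consists of the following.
\begin{enumerate}
\item A pseudo-tree of $Q$ that begins with a path $\bm I\cdot r$ and has all
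other variables below $r$. Its \emph{nodes} are the variables outside $\bm I$.
\item For each node $A\ne r$, a split of $\con(A)$ into an upper,
\emph{instantiated} part $\inst(A)$ and a lower, \emph{stored} part $\sto(A)$.
Starting from $\ria(r)=\bm I$ and $\sto(r)=\emptyset$, define
\[
\ra(A)=\ria(A)\cdot\sto(A)\cdot A,
\]
where, for a node $A\neq r$ with parent $B$, the list $\ria(A)$ is the shortest
prefix of $\ra(B)$ containing $\inst(A)$. By induction this prefix exists and
$\con(A)\subseteq\ra(A)$.
\item A possibly empty set of \emph{replaced} nodes, none above another, and for
each such node $A$ an RPT of $(Q_A,\ria(A))$. Here $Q_A$ is the restriction of
$Q$ to $\ra(A)\cup\desc(A)$, with head $\sto(A)\cup\outt(A)$.
\end{enumerate}
At every level of this finite recursion, each node $A$ that is not at or below a
replaced node is charged $\sto(A)\cup\outt(A)$ for space and $\ra(A)\cup\out(A)$
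for time. The class $\RPT$ consists of the RPTs without inputs, and $\PTCR$ of
those that also have no replaced nodes.
\end{definition}

\begin{remark}\label{rem:conv}
We have fixed three points of \cite[Def.~7.2]{DMPS}, guided by its use in
Appendix~F of that paper. All nodes that survive replacement are charged. Inputs
keep the order they have in the calling plan. Finally, inputs are not nodes, so
the requirement $\ria(r)=\bm I$ starts the recursion. One could instead run the
recursion along the inputs and discard the plans with $\ria(r)\ne\bm I$.
Appendix~\ref{app} shows that Theorem~\ref{thm:main} holds for that smaller class
too, except possibly for $\RPT\preceq\TD^{\RPT}$.
\end{remark}

\paragraph{Cost model.}
We use the RAM model of~\cite{DMPS}. The query is fixed, and $N$ is the total
size of the supports. A cell holds a value of the ordered domain, a pointer or a
semi-ring element, and operations take unit time. The input is not counted as
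working space and may be sorted in place. The notation $\tilde O$ hides
logarithmic factors.

\section{Ordering the Bags}\label{sec:otd}

In this section we show that $\RPT$ is equivalent to a simpler class, and deduce
the dominations in Theorem~\ref{thm:main}(b).

\begin{example}
Suppose that two adjacent bags are evaluated by nested loops in the orders
$LBCDE$ and $LEFGD$. The message between them is a table over $L,D,E$. Both nests
begin with $L$, so they can move through the values of $L$ together. At any
moment only a table over $D,E$ has to exist.
\end{example}

\begin{definition}
An \emph{ordered tree decomposition} (OTD) of $(Q,\bm I)$ is a tree decomposition
of $Q$ in which every bag is a list, and $\bm I$ is a proper prefix of the root
list. At the root put $\bm I^v=\bm I$ and $\bm S^v=\bm X$. For a child $w$ of
$v$, let $\bm I^w$ be the longest common prefix of $\chi(w)$ and $\chi(v)$, and
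put $\bm S^w=\bm Z^w\setminus\bm I^w$. The exponents are
\[
s=\max_v\rho^*(\bm S^v),\qquad t=\max_v\rho^*(\chi(v)).
\]
The class $\OTD$ consists of the OTDs without inputs.
\end{definition}

\begin{lemma}\label{lem:toOTD}
Every RPT of $(Q,\bm I)$ is dominated by an OTD of $(Q,\bm I)$.
\end{lemma}

\begin{proof}
First ignore the replacements. Give each node $A$ the list
$\chi(A)=\ra(A)\cdot\out(A)$, with $\out(A)$ in any order. The root list begins
with $\bm I\cdot r$ and contains $\bm X$. For a node $A\neq r$ with parent $B$,
\[
\chi(A)\cap\chi(B)=\ria(A)\cup\sto(A)\cup\outt(A),\qquad
\chi(A)\setminus\chi(B)=\{A\}\setminus\bm X .
\]
By the second equation each variable has just one topmost bag, so its bags are
connected. An atom lies in $\bm I$ or in the bag of its lowest variable. Thus we
have an OTD. Since $\ria(A)$ is a prefix of both lists, the first equation gives
$\bm S^A\subseteq\sto(A)\cup\outt(A)$.

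Now use induction on the depth of the recursion. If $r$ is replaced, then $Q_r=Q$
and we are done. For any other replaced node $A$, the subtree at $A$ holds
exactly the variables of $Q_A$, and it shares with the rest of the tree exactly
the inputs and the head of $Q_A$. Substitute for it the OTD of $(Q_A,\ria(A))$
given by induction. The root list of that OTD contains all the shared variables
and begins with $\ria(A)$. So the result is an OTD of $(Q,\bm I)$, and $\bm S^A$
lies in the head of $Q_A$, which the substituted OTD already charges.
\end{proof}

\begin{lemma}\label{lem:toRPT}
Every OTD of $(Q,\bm I)$ is dominated by an RPT of $(Q,\bm I)$.
\end{lemma}

\begin{proof}
We use induction on the number of bags. Let $v$ be the root.

Suppose that $\chi(w)\subseteq\chi(v)$ for some child $w$. Remove $w$ and attach
each of its children $u$ to $v$. The set $\bm Z^u\subseteq\bm Z^w$ is unchanged,
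and the shorter of $\bm I^u$ and $\bm I^w$ is a common prefix of $\chi(u)$ and
$\chi(v)$. So the new $\bm S^u$ lies in the old $\bm S^u$ or in $\bm S^w$, and
induction applies.

Otherwise, start with the path $\chi(v)$, whose nodes store nothing. They are
charged subsets of $\bm X$ for space and of $\chi(v)$ for time. For each child
$w$, arrange $\bm H^w$ in a path, with first node $A_w$, and hang it below the
last variable of $\chi(v)$. By~\eqref{eq:sep} this is a pseudo-tree and
$\con(A_w)\subseteq\bm Z^w$. Let $A_w$ instantiate the part of its context in
$\bm I^w$ and store the part in $\bm S^w$. As $\bm I^w$ is a prefix of $\chi(v)$,
this is a valid split, and $\ria(A_w)$ is a sublist of $\bm I^w$.

The query $Q_{A_w}$ has the variables $\ria(A_w)\cup\sto(A_w)\cup\bm H^w$ and the
head $\sto(A_w)\subseteq\bm S^w$. Delete all other variables from the subtree at
$w$. What remains is a tree decomposition of $Q_{A_w}$: atoms that meet $\bm H^w$
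are covered by~\eqref{eq:sep}, and the others lie in its root. The root list
begins with $\ria(A_w)$ and still contains a variable of $\bm H^w$, so this is an
OTD of $(Q_{A_w},\ria(A_w))$. Deletion turns common prefixes into common
prefixes, so no charged set has grown. Replace each $A_w$ by the RPT given by
induction.
\end{proof}

\begin{theorem}\label{thm:equiv}
$\RPT\equiv\OTD\equiv\TD^{\RPT}$. In particular, $\RPT\preceq\TD^{\PTCR}$.
\end{theorem}

\begin{proof}
The two lemmas give $\RPT\equiv\OTD$, and a single bag gives
$\TD^{\RPT}\preceq\RPT$. Given a plan in $\TD^{\RPT}$, convert the plan of each
$Q^v$ into an OTD. For a child $w$ of $v$, the set $\bm Z^w$ is an atom of $Q^v$
and the head of $Q^w$. So it lies in some bag of the first OTD and in the root of
the second. Join these two bags by an edge, for every $w$. The result is an OTD
of $Q$. The ends of each new edge share exactly $\bm Z^w$, which was already
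charged for space as the head of $Q^w$. The last claim holds because
$\PTCR\subseteq\RPT$.
\end{proof}

\section{Evaluating in a Single Pass}\label{sec:eval}

We now evaluate an OTD by running Generic Join once per bag. Assume that all
supports are nonempty, since otherwise the answer is identically $\mathbf 0$. Let
$\calJ(\bm Y)$ be the join of the projections of all the supports onto $\bm Y$.
If $\bm Y'\subseteq\bm Y$, then tuples of $\calJ(\bm Y)$ project into
$\calJ(\bm Y')$.

\begin{lemma}[\cite{Veld}]\label{lem:gj}
Let $\bm Y$ be a list. Suppose that each $R_i$ is sorted by an attribute order
that begins with $\bm X_i\cap\bm Y$, ordered as in $\bm Y$. Then $\calJ(\bm Y)$
can be listed in lexicographic order in space $O(1)$ and total time
$\tilde O(N^{\rho^*(\bm Y)})$.
\end{lemma}

\begin{proof}
Use one loop per variable. Let $\bm Y'\cdot A$ be a prefix of $\bm Y$, and let
$\bm y\in\calJ(\bm Y')$. Each $R_i$ with $A\in\bm X_i$ offers a sorted sequence
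of $d_i(\bm y)\ge1$ distinct values for $A$, which we can step through and probe
by binary search. Find a shortest sequence by stepping through all of them in
lockstep, then scan it and probe the others. This lists the extensions of $\bm y$
in time $\tilde O(\min_i d_i(\bm y))$.

To sum this over $\bm y$, project the supports onto $\bm Y'\cdot A$ and replace
each value of $A$ by its rank in its sequence. The new relations have at most $N$
tuples each, and their join has exactly $\sum_{\bm y}\min_i d_i(\bm y)$ tuples.
By the AGM bound this is at most $N^{\rho^*(\bm Y)}$.
\end{proof}

Fix a plan in $\OTD$. Assign each atom to one bag that contains it, and let
$f_v(\bm y)$ be the product of the factors $R_i(\bm y[\bm X_i])$ assigned to $v$.
The usual \emph{messages} are defined, for tuples $\bm z$ over
$\bm Z^v=\bm I^v\cup\bm S^v$, by
\begin{equation}\label{eq:msg}
M_v(\bm z)=\bigoplus_{\bm y\in\calJ(\chi(v)):\ \bm y[\bm Z^v]=\bm z}
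f_v(\bm y)\otimes\bigotimes_{w\text{ child of }v}M_w(\bm y[\bm Z^w]).
\end{equation}
Siblings have disjoint sets $\bm H^w$, so by distributivity the root message
expands to the sum that defines the answer, restricted to those $\bm u$ with
$\bm u[\chi(v)]\in\calJ(\chi(v))$ for all $v$. Every omitted term has a factor
$\mathbf 0$. Hence the root message is the answer.

Algorithm~\ref{alg} holds one slice of each message at a time. Each bag $v$ has a
table $T_v$ keyed by $\bm S^v$, a label $\ell_v$ that is initially undefined, and
a \emph{cursor} on $\calJ(\chi(v))$. The cursor is a suspended run of
Lemma~\ref{lem:gj}. It starts on the first tuple and is never rewound. We call
$\textsc{load}(\mathit{root},())$ and return $T_{\mathit{root}}$.

\begin{algorithm}[ht]
\caption{$\textsc{load}(v,\bm p)$, for a tuple $\bm p$ over $\bm I^v$}\label{alg}
\begin{algorithmic}[1]
\If{$\ell_v=\bm p$} \Return \EndIf
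\State $\ell_v\gets\bm p$; empty $T_v$ \Comment{absent entries count as $\mathbf 0$}
\While{the cursor of $v$ is on a tuple $\bm y$ with
       $\bm y[\bm I^v]\le_{\mathrm{lex}}\bm p$}
  \If{$\bm y[\bm I^v]=\bm p$}
    \For{each child $w$ of $v$} $\textsc{load}(w,\bm y[\bm I^w])$ \EndFor
    \State add $f_v(\bm y)\otimes\bigotimes_w T_w(\bm y[\bm S^w])$ to
           $T_v(\bm y[\bm S^v])$
  \EndIf
  \State advance the cursor of $v$
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:eval}
For a plan in $\OTD$ with exponents $(s,t)$, Algorithm~\ref{alg} computes the
answer in space $O(N^s)$ and time $\tilde O(N^t)$.
\end{theorem}

\begin{proof}
\emph{Correctness.} We show bottom-up that $T_v=M_v(\bm p,\cdot)$ after each call
$\textsc{load}(v,\bm p)$. The root is called once. At any other bag the arguments
$\bm p$ never decrease, because $\bm I^v$ is a prefix of the parent's list and
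the parent's cursor only moves forward. As $\bm I^v$ is also a prefix of
$\chi(v)$, the tuples of $\calJ(\chi(v))$ that begin with $\bm p$ are
consecutive, and calls with smaller arguments do not pass them. So the first call
with argument $\bm p$ computes exactly the sums~\eqref{eq:msg}, and repeated
calls change nothing.

\emph{Cost.} Each cursor makes at most one pass, in time $\tilde O(N^t)$. Each
tuple it visits causes $O(1)$ calls, lookups and table updates. We keep tables as
balanced search trees and pay for emptying them at insertion. The keys of $T_v$
lie in $\calJ(\bm S^v)$, so there are at most $N^s$ of them.

\emph{Sorting.} If $s\ge1$, each cursor can have its own sorted copy of the
input. If $s<1$, every $\bm S^v$ is empty, so adjacent bags intersect in a common
prefix. By induction along the path between them, so do any two bags. Sort each
$R_i$ in place, in the order of the bag to which it is assigned. Every bag then
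meets $\bm X_i$ in a prefix of this order, as Lemma~\ref{lem:gj} requires.
Sorting fits the time bound because $t\ge1$.
\end{proof}

Together with Lemma~\ref{lem:toOTD}, this proves Theorem~\ref{thm:main}(a).

\section{Separating the Classes}\label{sec:sep}

We identify a graph with the scalar query that has one binary atom per edge. Then
$\rho^*(\bm Y)\ge|\bm Y|/2$, with equality if $\bm Y$ is a clique with at least
two vertices. So a plan with exponents at most $(s,t)$ charges only sets of size
at most $2s$ for space and at most $2t$ for time.

The \emph{diamond} $U\langle\bm K\rangle W$ consists of a nonempty clique
$\bm K$, its \emph{core}, and two more vertices $U$ and $W$, its \emph{tips},
each adjacent to the whole core. The five separating queries of~\cite{DMPS} are
unions of diamonds:
\begin{align*}
Q_1&=A\langle B\rangle C, &
Q_4&=A\langle BCD\rangle E\ \cup\ D\langle EFG\rangle H\ \cup\ G\langle HIJ\rangle K,\\
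Q_2&=A\langle B\rangle C\ \cup\ B\langle C\rangle D, &
Q_5&=A\langle LBCD\rangle E\ \cup\ D\langle LEFG\rangle H\ \cup\ G\langle LHIJ\rangle K.\\
Q_3&=C\langle ABD\rangle E\ \cup\ D\langle ABE\rangle F,
\end{align*}
A query \emph{contains} a graph if the ends of every edge of the graph are
adjacent in the query. It may have further atoms and any head.

\begin{lemma}[Diamond Lemma]\label{lem:diamond}
Let a query contain $U\langle\bm K\rangle W$. Consider a plan for it in $\PTCR$
in which every node $A$ has $|\ra(A)|\le|\bm K|+1$ and $|\sto(A)|\le m$. Then
\begin{enumerate}
\item[(i)] some tip is below the whole core, and
\item[(ii)] each tip is above at most $m$ vertices of the core.
\end{enumerate}
\end{lemma}

\begin{proof}
Adjacent variables lie on a common branch. So $\bm K$ has a lowest vertex $Y$,
and each tip is above or below $Y$. The list $\ra(Y)$ contains $\bm K$ and every
tip above $Y$. It has no room for both tips, so one of them, say $W$, is below
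$Y$. This proves~(i).

For~(ii) we may assume that $U$ is above $Y$, so that $U\in\ra(Y)$. Let $Y'$ be
the child of $Y$ with $W\in\descc(Y')$. Then $\bm K\subseteq\con(Y')$, which
forces $\ra(Y')=\bm K\cup\{Y'\}$. Thus $\ria(Y')$ is a prefix of $\ra(Y)$ that
omits $U$, and so it omits everything below $U$. Every core vertex below $U$ is
therefore in $\sto(Y')$.
\end{proof}

\begin{corollary}\label{cor:lower}
Measure sets by a function $\rho^*$ with $\rho^*(\bm Y)\ge|\bm Y|/2$.
\begin{enumerate}
\item A query containing $Q_2$ (resp.\ $Q_3$) has no plan in $\PT$ with $t\le1$
(resp.\ $t\le2$).
\item A query containing $Q_4$ (resp.\ $Q_5$) has no plan in $\PTCR$ with $s\le1$
and $t\le2$ (resp.\ $t\le5/2$).
\end{enumerate}
\end{corollary}

\begin{proof}
In each case the time bound gives $|\ra(A)|\le|\bm K|+1$ for all nodes $A$ and
cores $\bm K$. Here we view a plan in $\PT$ as a plan in $\PTCR$ that stores
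nothing.

1. By~(ii) with $m=0$, every tip is below its whole core. In $Q_2$ this puts each
of $B,C$ below the other, and in $Q_3$ each of $D,E$.

2. Here $m=2$. Reversing the chain of diamonds is a symmetry of the graph that
exchanges $D$ and $H$. So by~(i) we may assume that $H$ is below the middle core,
and in particular below $G$. This core and $H$ fill the list $\ra(H)$. The
neighbors $I$ and $J$ of $H$ therefore cannot be above $H$, and must be below it.
Now the tip $G$ of the third diamond is above its three core vertices $H,I,J$,
contrary to~(ii).
\end{proof}

The next lemma extends these bounds to tree decompositions. As in~\cite{DMPS},
the reason is a lack of small separators.

\begin{lemma}\label{lem:onebag}
Suppose that a graph stays connected whenever at most $2s$ vertices are deleted.
Then each of its plans in $\TD^{\GJ}$, $\TD^{\PT}$ or $\TD^{\PTCR}$ with space
exponent at most $s$ has a bag with all the variables. The query of that bag
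contains the graph.
\end{lemma}

\begin{proof}
Let $v$ be a lowest bag whose subtree holds all the variables, and let $w$ be a
child of $v$. The head $\bm Z^w$ is charged for space, so $|\bm Z^w|\le2s$. Some
variable lies outside $\bm H^w\cup\bm Z^w$, and by~\eqref{eq:sep} deleting
$\bm Z^w$ separates it from $\bm H^w$. Hence $\bm H^w=\emptyset$ for every child
$w$, and $\chi(v)$ holds all the variables.
\end{proof}

The lemma applies to $Q_1$ with $s=0$. It applies to $Q_3$ and $Q_5$ with $s=1$,
since each is the union of a sequence of cliques in which consecutive cliques
share at least three vertices.

\begin{theorem}\label{thm:strict}
$\TD^{\PTCR}\not\preceq\RPT$.
\end{theorem}

\begin{proof}
The following path of lists, rooted at the left, is an OTD of $Q_5$:
\[
LBCDA\ -\ LBCDE\ -\ LEFGD\ -\ LEFGH\ -\ LHIJG\ -\ LHIJK .
\]
Its bags are $5$-cliques, and its nonempty sets $\bm S^v$ are the edges $DE$ and
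$GH$. By Lemma~\ref{lem:toRPT}, $Q_5$ has an RPT with exponents at most
$(1,5/2)$. By Lemma~\ref{lem:onebag} and Corollary~\ref{cor:lower}, it has no
such plan in $\TD^{\PTCR}$.
\end{proof}

Theorems~\ref{thm:equiv} and~\ref{thm:strict} prove Theorem~\ref{thm:main}(b).

\begin{theorem}\label{thm:incomp}
The classes $\PT$ and $\TD^{\GJ}$ are incomparable, and so are $\PTCR$ and
$\TD^{\PT}$.
\end{theorem}

\begin{proof}
For $Q_1$, the pseudo-tree with root $B$ and leaves $A,C$ has exponents $(0,1)$.
By Lemma~\ref{lem:onebag}, a plan in $\TD^{\GJ}$ with $s=0$ has
$t=\rho^*(ABC)=2$.

For $Q_2$, the bags $AB$, $BC$, $CD$ give a plan in $\TD^{\GJ}$ with exponents
$(1,1)$. Corollary~\ref{cor:lower} excludes this in $\PT$.

For $Q_3$, take the path $ABCDEF$, where $E$ stores $D$, $F$ stores $E$, and
nothing else is stored. The lists $\ra$ lie in the cliques $ABCD$, $ABDE$ and
$ABEF$, so this plan in $\PTCR$ has exponents $(1,2)$. Lemma~\ref{lem:onebag} and
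Corollary~\ref{cor:lower} exclude this in $\TD^{\PT}$.

For $Q_4$, take the three diamonds as a path of bags, rooted at the first. In
each bag, arrange the core in a path and attach both tips to its end. The bags
meet in the edges $DE$ and $GH$, neither of which contains both tips of a
diamond. So this is a plan in $\TD^{\PT}$ with exponents $(1,2)$.
Corollary~\ref{cor:lower} excludes this in $\PTCR$.
\end{proof}

\section{Completing the Hierarchy}\label{sec:rest}

Three dominations remain. The constructions are those of~\cite{DMPS}, and we
include them to keep the proof self-contained.

\begin{lemma}\label{lem:rest}
$\PTCR\preceq\PTC$, \ $\PTC\preceq\TD^{\GJ}$, \ and \
$\TD^{\PT}\preceq\TD^{\PTC}$.
\end{lemma}

\begin{proof}
For the first claim, let cached nodes store their whole context, and let the
other nodes store nothing. By induction $\ra(A)\subseteq\con(B)\cup[B,A]$, where
$B$ is the lowest cached node at or above $A$. An uncached node is charged a
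subset of $\bm X$ for space.

For the second, arrange the variables whose topmost bag is $v$ in a path, and
cache its first node. Hang each nonempty path, other than the root's, below the
end of the nearest nonempty path of an ancestor bag. Every bag then lies on a
branch. The first node $B$ of the path of a non-root bag $v$ has
$\descc(B)=\bm H^v$, so $\con(B)\subseteq\bm Z^v$ and $\outt(B)=\emptyset$. Hence
for every $v$, the root included, the nodes on the path of $v$ are charged
subsets of $\bm Z^v$ for space and of $\chi(v)$ for time.

For the third, we remove the non-root caches one at a time. Let $A$ be a cached
node with parent $B$ in the plan of a bag $v$, and put
$\bm Z=\con(A)\cup\outt(A)$. Split $v$ into an upper bag
$(\chi(v)\setminus\descc(A))\cup\outt(A)$ and a lower bag
$\con(A)\cup\descc(A)$. These meet in $\bm Z$. The atoms of $Q^v$ that meet
$\descc(A)$ lie in the lower bag. Its other atoms and its head lie in the upper
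bag. So the neighbors of $v$ can be reattached.

For the lower bag, put a path on $\con(A)$ above the subtree at $A$, and move the
cache of $A$ to the root of this tree. For the upper bag, exchange the subtree at
$A$ for an uncached path on $\outt(A)$. Both trees have $\bm Z$ on a branch, and
hence are pseudo-trees. The new atom $\bm Z$ enlarges the context of no remaining
cached node, because the variables of $\con(A)$ above an ancestor of $A$ were in
that ancestor's context already. The lower root is charged $\bm Z$ for space, as
$A$ was. For time, the nodes of the two new paths are charged subsets of the old
sets of $A$ and of $B$, respectively. No other charge grows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
We have $\GJ\subseteq\PT\subseteq\PTC$, and a single bag gives
$\TD^\calC\preceq\calC$. Working bag by bag gives
$\TD^{\PTCR}\preceq\TD^{\PTC}\preceq\TD^{\PT}$. With Lemma~\ref{lem:rest}, this
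proves all the displayed relations with $\preceq$ in place of $\prec$.
Theorem~\ref{thm:incomp} gives the two incomparabilities. These imply strictness,
since a common upper or lower bound of two incomparable classes is equivalent to
neither.
\end{proof}

\section{Conclusion}

The exponents of recursive pseudo-trees can be read off a tree decomposition with
ordered bags. Time is governed by the bags, and space by what adjacent bags share
beyond a common prefix. This also makes plain that the time exponent is never
below the fractional hypertree width \cite[Thm.~7.7]{DMPS}. Since $\OTD$
dominates every class in Theorem~\ref{thm:main}, Algorithm~\ref{alg} attains the
exponents of all of them. As in~\cite{DMPS}, the separations compare classes of
plans. They are not lower bounds for arbitrary algorithms.

\appendix

\section{Appendix for Section~\ref{sec:prelim}}\label{app}

This appendix is not used above. It treats the narrower reading in
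Remark~\ref{rem:conv}, where $\ria(r)=\bm I$ is a test that each sub-plan must
pass. The plans that pass form a subclass of $\RPT$, so
Theorem~\ref{thm:main}(a) covers them, and part~(c) does not involve them. The
test is passed whenever $\bm I\subseteq\con(r)$. This holds throughout the plan
for $Q_5$ in Theorem~\ref{thm:strict}: its successive input lists are $LBCD$,
$L$, $LEFG$, $L$, $LHIJ$, and each is adjacent to the variable that follows it.
To obtain $\RPT\prec\TD^{\PTCR}$ under this reading, it remains to prove the
following.

\begin{lemma}
Every plan in $\TD^{\PTCR}$ is dominated by an RPT all of whose input lists are
empty.
\end{lemma}

\begin{proof}
We first arrange that, for every non-root bag $w$, each $U\in\bm Z^w$ has a
neighbor in $\bm H^w$. If this fails for $U$, take a lowest $w$ at which it does.
No child of $w$ contains $U$, and deleting $U$ from $\chi(w)$ leaves a tree
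decomposition. In the pseudo-tree of $w$, attach the children of $U$ to its
parent. If $U$ was the root, instead split $w$ into sibling bags, one for each
remaining subtree. Attach each child of $w$ to the new bag it meets, or to the
parent of $w$ if it meets none.

Contexts can only shrink. Let each node $A$ instantiate the part of its new
context that lies in the old $\inst(A)$; if $A$ was a child of $U$, use
$\inst(A)\cap\inst(U)$ instead. By top-down induction no list $\ria(A)$ or
$\ra(A)$ gains a variable. The new $\sto(A)$ lies in the old $\sto(A)$ or, for a
child of $U$, possibly in the old $\sto(U)$. In the latter case
$\outt(A)\subseteq\outt(U)$. So the exponents do not grow. The total size of the
bags drops, so the process ends.

Now graft as in~\cite{DMPS}. For each child $w$ of the root bag, hang a path on
$\bm H^w$ below the lowest variable of $\bm Z^w$ in the root's pseudo-tree, or
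anywhere if $\bm Z^w=\emptyset$. This path contributes to the contexts exactly
what the atom $\bm Z^w$ did. Its first node has context $\bm Z^w$. Let it store
all of this context, so that its list $\ria$ is empty. The subtree at $w$ is a
plan for the resulting sub-query, so by induction on the number of bags we can
replace the node as required.
\end{proof}

\end{document}
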